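# Sharp Measurement Thresholds for Phase Retrieval of Quaternion and Pure Quaternion Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many phaseless quaternion measurements are needed to recover all signals of a given class, up to a right phase factor. For Gaussian measurements we find the threshold exactly: it is $8d-10$ for $d$-dimensional quaternion signals and $6d-1$ for pure quaternion signals. At the threshold, recovery is almost surely stable. With one measurement fewer, uniqueness fails with probability $1-O(\log^2 d/d)$, even among pure signals with well-conditioned channels. For arbitrary measurement matrices, we show that at most $O(\log d)$ measurements can be saved in recovering the whole class. We prove that stable recovery of all pure signals needs exactly $6d-1$ measurements when $d$ is odd, $d-1$ has no two adjacent binary ones, and $3d-1$ is not a power of two. Finally, stable recovery of all color images with nonnegative channels needs exactly $4d-3$ quaternion measurements, whereas $3d$ real measurements suffice.

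## I. Introduction

A color pixel can be stored as a pure quaternion, with one channel in each imaginary part. With this application in mind, Chen and Ng [1] introduced quaternion phase retrieval (QPR), the recovery of $x\in\mathbb Q^d$ from $|Ax|^2$. Here $\mathbb Q$ denotes the quaternions and $A\in\mathbb Q^{n\times d}$.

They proved that, with high probability, $n\ge Cd$ Gaussian measurements determine every signal up to a right phase factor [1, Theorem 1]. The same measurements determine every pure signal with linearly independent channels up to a sign [1, Lemma 6]. The constant $C$ is not specified, and the precise measurement number is posed as an open problem. In their experiments on pure signals, QPR needed fewer measurements than real phase retrieval of the concatenated channels. They also ask in which regimes the quaternion model is the better one.

Much more is known over the commutative fields. In $\mathbb R^N$ the minimal number is $2N-1$ [2], so the concatenation model needs exactly $6d-1$ measurements. In $\mathbb C^d$, $4d-4$ generic vectors suffice, and this is optimal when $d-1$ is a power of two [3]. Nonembedding theorems give the lower bound $4d-O(\log d)$ [4], [5], and the minimum in $\mathbb C^4$ is eleven [6], [7]. Li [8] recently proved Vinzant's conjecture that $4d-5$ complex Gaussian measurements are injective with vanishing probability.

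Later work on QPR has treated algorithms [9], [10] and sufficient conditions on frames [11]. We know of no sharp measurement bound for the recovery of all pure signals. This class is not preserved by right phase factors, and its difference set is not closed in general, so the arguments above do not carry over directly.

The aim of this paper is to determine how far the two guarantees of [1] can be improved. Our contributions are as follows.

- **(Gaussian Measurements).** Theorem 1 of [1] holds from $n=8d-10$ on, and Lemma 6 of [1] from $n=6d-1$ on. Each fails with probability tending to one if a single measurement is removed (Theorem 1).
- **(Arbitrary Measurements).** Recovering all signals requires $8d-O(\log d)$ measurements, and recovering all pure signals requires $6d-O(\log d)$ (Theorem 2). For stable recovery of all pure signals, $6d-1$ is the exact minimum when $d=5,9,17,19,21,33,35,37,41,\dots$ (Theorem 3).
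- **(Color Images).** Stable recovery of all signals with nonnegative channels needs exactly $4d-3$ measurements for every $d\ge2$ (Theorem 4).

These results concern one matrix that serves all signals. They do not contradict the experiments in [1], which recover one signal at a time. They show that the advantage seen there does not extend to uniform recovery at leading order.

On the technical side, Theorem 1(a) and Theorem 2(a) follow the known patterns of [2]–[5]. The number $8d-10$ corresponds to James's embedding of quaternion projective space [12]. For Theorem 1(b) we borrow from Li [8] the idea of comparing the Gaussian law with a law that plants an ambiguity. The new ingredients are a correlation inequality for quaternion null cones (Lemma 3) and a determinant inequality that transfers it to pure signals (Lemma 4). Theorem 3 rests on an obstruction carried by the signals with dependent channels, which are the signals on which the image experiments of [1] fail.

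Section II gives the preliminaries. Sections III, IV and V treat Gaussian matrices, arbitrary matrices and color images, respectively. Section VI concludes, and Lemma 3 is proved in the Appendix.

## II. Notations and Preliminaries

Throughout, $d\ge2$. The letters $K,c$ denote positive absolute constants that may change from line to line. Dimensions are real dimensions, and $\alpha(m)$ is the number of ones in the binary expansion of $m$.

### A. Quaternion Matrices

Let $\mathbb Q_p$ be the set of pure quaternions. For $x\in\mathbb Q_p^d$, the columns of $\mathcal V(x)\in\mathbb R^{d\times3}$ are its three channels. A quaternion vector or matrix is *Gaussian* if its real coordinates are independent $\mathcal N(0,1)$. This is the ensemble of [1] up to scale.

For a quaternion Hermitian matrix, $\det$ denotes the product of the eigenvalues. On positive semidefinite matrices it is the fourth root of the determinant of the real representation. Hence it is monotone, and $\det(U^*MU)=\det(U^*U)\det M$ for square $U$.

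### B. Injectivity and Stability

Let $a_k^*$ be the rows of $A$, and put $\Phi_A(H)=(a_k^*Ha_k)_{k\le n}$. Two signals differ by a right phase factor exactly when $xx^*=yy^*$ [1, Lemma 1].

Let $\mathcal X\subset\mathbb Q^d$ be a cone. We call $A$ *injective on* $\mathcal X$ if $|Ax|=|Ay|$ implies $xx^*=yy^*$ for $x,y\in\mathcal X$. We call it *stable on* $\mathcal X$ if, for some $c_A>0$,
$$\big\||Ax|^2-|Ay|^2\big\|\ge c_A\|xx^*-yy^*\|_F\qquad(x,y\in\mathcal X).$$
This is the inequality established in the proof of [1, Theorem 1].

Let $\mathcal D(\mathcal X)=\{xx^*-yy^*:x,y\in\mathcal X\}$. Injectivity means that $\ker\Phi_A$ meets $\mathcal D(\mathcal X)$ only at $0$. By compactness, stability means the same for the closure of $\mathcal D(\mathcal X)$. If $\mathcal X$ is a real subspace, then $\mathcal D(\mathcal X)=\{uv^*+vu^*:u,v\in\mathcal X\}$.

**Lemma 1.** *For $u\neq0$, the map $h\mapsto hu^*+uh^*$ on $\mathbb Q^d$ has kernel $u\mathbb Q_p$. Its image $\mathcal T_u$ has dimension $4d-3$ and depends only on the line $u\mathbb Q$.*

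*Proof.* Multiplying $hu^*+uh^*=0$ on the right by $u$ gives $h=up$ for some $p\in\mathbb Q$. The equation then reads $u(p+\bar p)u^*=0$. The remaining claims follow at once. ∎

**Lemma 2.** *We have $\dim\mathcal D(\mathbb Q^d)=8d-10$ and $\dim\mathcal D(\mathbb Q_p^d)\le6d-1$. The derivative of $(x,y)\mapsto xx^*-yy^*$ has rank $8d-10$ at right linearly independent pairs. Restricted to pure pairs, it has rank $6d-1$ wherever $[\mathcal V(x),\mathcal V(y)]$ has rank six.*

*Proof.* Hermitian matrices of rank at most two form a set of dimension $8(d-2)+6$. Those of signature $(1,1)$ form a single orbit of $GL_d(\mathbb Q)$ of this dimension. This gives the claims for $\mathbb Q^d$.

In the pure case, $uv^*+vu^*$ is unchanged by $(u,v)\mapsto(tu,v/t)$, which gives the dimension bound. Let $(h,h')$ be a pure pair in the kernel of the derivative. Projecting orthogonally to $x\mathbb Q+y\mathbb Q$ shows that $h$ and $h'$ lie in this plane. Under the rank assumption, $xp+yq$ is pure only when $p$ and $q$ are real. Thus $[h,h']=[x,y]M$ with $M$ real, and $MJ+JM^\top=0$ for $J=\mathrm{diag}(1,-1)$. The kernel is therefore one-dimensional. ∎

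## III. Gaussian Measurements

### A. The Sharp Threshold

**Theorem 1.** *Let $A\in\mathbb Q^{n\times d}$ be Gaussian, and let $(\mathcal X,n_*)$ be either $(\mathbb Q^d,8d-10)$ or $(\mathbb Q_p^d,6d-1)$.*

*(a) If $n\ge n_*$, then $A$ is almost surely stable on $\mathcal X$.*

*(b) If $n<n_*$, then with probability at least $1-K\log^2d/d$ there are $x,y\in\mathcal X$ with $|Ax|=|Ay|$ and $xx^*\ne yy^*$. In the pure case they can be chosen so that all three singular values of $\mathcal V(x)/\|x\|$ and of $\mathcal V(y)/\|y\|$ exceed $1/2$.*

**Remark 1.** After normalization, the pure signals in (b) satisfy Condition 4 of [1] with $\kappa_0=1/2$. Imposing that condition therefore does not lower the threshold.

*Proof of (a).* The closure of $\mathcal D(\mathcal X)$ is a semialgebraic cone of dimension at most $n$. For $H\neq0$, the set $\{a:a^*Ha=0\}$ has dimension at most $4d-1$. Consider the pairs $(H,A)$ in which $H$ is a unit element of the cone and $\Phi_A(H)=0$. They form a set of dimension at most $(n-1)+n(4d-1)<4nd$. Its projection to the space of matrices is a null set. ∎

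The proof of (b) occupies the rest of this section. We may assume that $n=n_*-1$ and that $d$ is large. We construct a law on matrices that are very close to having an ambiguity, and show that it is close to the Gaussian law. We then pass from approximate to exact ambiguities.

### B. The Planted Law

We begin with the law of one row. For $\lambda>0$ and $z\in\mathbb Q^2$, let $q_\lambda(z)=\lambda|z_1|^2-\lambda^{-1}|z_2|^2$. Define a probability measure on the cone $q_\lambda=0$ by
$$\mu_\lambda(dz)\ \propto\ \delta(q_\lambda(z))\,e^{\|z\|^2/8}\,\gamma(dz),$$
where $\gamma$ is the Gaussian law and $\delta$ is the Dirac function.

Under $\mu_1$, the two coordinates have independent uniform phases. Their common modulus has density proportional to $t^5e^{-3t^2/4}$, with second moment $4$. Thus $\mu_1$ has the same covariance as $\gamma$, which is the reason for the weight.

For $C\in\mathbb Q^{2\times2}$ with $\|C\|<1$, let $k_C(z,z')$ be the density, relative to $\gamma\otimes\gamma$, of a Gaussian pair with cross-covariance $C$. Put
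$$R_{\lambda,\lambda'}(C)=\iint k_C\,d\mu_\lambda\,d\mu_{\lambda'},\qquad s=\|C\|_F^2,\qquad g=\det(I-C^*C).$$

**Lemma 3.** *Let $|\lambda-1|,|\lambda'-1|\le\omega$, where $\omega$ is below a small absolute constant. Then $R=R_{\lambda,\lambda'}(C)$ satisfies:*

*(a) $R\le(1+K\omega)\,e^{-s/200}\,g^{-1/4}$.*

*(b) $R\le1+K(\omega+s^2)$ if $s\le1$.*

*(c) $R\le K/\vartheta$, where $\vartheta$ is the Frobenius distance from $H'$ to the line $\mathbb RH$. Here $H=W\,\mathrm{diag}(\lambda,-1/\lambda)W^*$ and $H'=W'\,\mathrm{diag}(\lambda',-1/\lambda')W'^*$, for any isometries $W,W'$ with $W^*W'=C$.*

To treat both signal classes together, we use the following data.

| $\mathcal X$ | $\mathbb F$ | $\beta=\dim\mathbb F$ | $r$ | $V\in\mathbb Q^{r\times2}$ | $n_0$ |
|---|---|---|---|---|---|
| $\mathbb Q^d$ | $\mathbb Q$ | 4 | 2 | $I_2$ | 21 |
| $\mathbb Q_p^d$ | $\mathbb R$ | 1 | 6 | $\frac1{\sqrt3}\begin{bmatrix}\mathbf i&\mathbf j&\mathbf k&0&0&0\\0&0&0&\mathbf i&\mathbf j&\mathbf k\end{bmatrix}^\top$ | 70 |

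The pairs of signals in $\mathcal X$ are exactly $[x,y]=YV$ with $Y\in\mathbb F^{d\times r}$. The number $n_0$ is the value of $n_*-1$ in dimension $2r$, so
$$n-n_0=\beta r(d-2r).\tag{1}$$

Fix $\omega=d^{-2}$ and $\varepsilon=e^{-2d^3}$. Let $O\in\mathbb F^{d\times r}$ be a uniformly random isometry. Independently, let $G\in\mathbb F^{r\times r}$ be uniform in the ball $\|G-I\|_F\le\omega$. Set $[x,y]=OGV$. A positive multiple of $xx^*-yy^*$ has the form
$$H=W\,\mathrm{diag}(\lambda,-1/\lambda)W^*,\qquad W^*W=I_2,\qquad\lambda=1+O(\omega).$$

Given $H$, draw the rows $a^*$ of a matrix $A_0$ independently, with $W^*a\sim\mu_\lambda$ and an independent Gaussian component orthogonal to $W$. Then $|A_0x|=|A_0y|$. The *planted law* is the law of
$$\sqrt{1-\varepsilon^2}\,A_0+\varepsilon A_1,$$
where $A_1$ is an independent Gaussian matrix.

Let $\mathcal L$ be the density of the planted law relative to the Gaussian law. Take an independent copy $(O',G')$ and put $C=W^*W'$. Composing the Gaussian kernels gives
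$$\mathbb E\mathcal L=1,\qquad\mathbb E\mathcal L^2=\mathbb E\rho^n,\qquad\rho:=R_{\lambda,\lambda'}\big((1-\varepsilon^2)C\big).\tag{2}$$
Note that $\rho$ depends only on $G$, $G'$ and $T:=O^*O'$.

### C. The Second Moment

**Lemma 4.** $\det(I-C^*C)\ge(1-K\omega)\det(I-T^*T)^{2/r}$.

*Proof.* Write $W'=O'G'VU$, where $U\in\mathbb Q^{2\times2}$ and $\det(U^*U)=1+O(\omega)$. Since $WW^*\preceq OO^*$,
$$I-C^*C\succeq W'^*(I-OO^*)W'=U^*V^*MVU,\qquad M:=G'^*(I-T^*T)G'.$$
It suffices to show that $\det(V^*MV)\ge(\det M)^{2/r}$ for $M\succ0$. This is trivial when $r=2$. When $r=6$, the matrix $M$ is real and $\Re(VV^*)=I_6/3$. Jensen's inequality, applied in an eigenbasis of $V^*MV$, gives
$$\log\det(V^*MV)\ge\mathrm{Tr}\big(V^*(\log M)V\big)=\tfrac13\log\det M.\qquad∎$$

**Lemma 5.** $\mathbb E\mathcal L^2\le1+K\log^2d/d$.

*Proof.* Let $s=\|C\|_F^2$ and $s_*=K_1\log d/d$, where $K_1$ is a large constant. On the event $s\le s_*$, Lemma 3(b) gives
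$$\rho^n\le\exp\big(Kn(\omega+s_*^2)\big)=1+O(\log^2d/d).$$

Now consider $s>s_*$. Replacing $C$ by $(1-\varepsilon^2)C$ increases $g$ and reduces $s$ by less than half. Lemma 3(a), Lemma 4 and (1) therefore give
$$\rho^{\,n-n_0}\le Ke^{-cs_*d}\det(I-T^*T)^{-\beta(d-2r)/2}.\tag{3}$$

The matrix $T$ is distributed as an $r\times r$ block of a Haar matrix over $\mathbb F$. For $d\ge2r$, its density on $\|T\|<1$ is
$$c_d\det(I-T^*T)^{\beta(d-2r+1)/2-1};$$
see [13, Ch. 3]. Integrating over $\|T\|\le d^{-1/2}$ shows that $c_d\le d^K$. The determinant in (3) converts this density into a multiple of the one for dimension $2r$. Hence
$$\mathbb E[\rho^n;\,s>s_*]\le d^Ke^{-cs_*d}\,\mathbb E_0\rho^{\,n_0},\tag{4}$$
where $\mathbb E_0$ refers to the same construction in dimension $2r$, with $\omega$ and $\varepsilon$ unchanged.

To bound the last factor, write $\vartheta^2=\|H'\|_F^2-\langle H,H'\rangle^2/\|H\|_F^2$, using the real inner product. Replacing $C$ by $(1-\varepsilon^2)C$ multiplies $\langle H,H'\rangle$ by $(1-\varepsilon^2)^2$. So Lemma 3(c) gives $\rho\le K/\max(\vartheta,\varepsilon)$.

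In dimension $2r$, the matrix $Y'=O'G'$ lies in a fixed compact set of full-rank matrices. It has density at most $K\omega^{-\beta r^2}$, because $(O',G')\mapsto O'G'$ is a submersion. By Lemma 2, the map $Y'\mapsto H'/\|H'\|_F$ has rank $n_0$ on this set. Consequently $\mathbb P_0(\vartheta\le t)\le K\omega^{-\beta r^2}t^{n_0}$, and
$$\mathbb E_0\rho^{\,n_0}\le K\omega^{-\beta r^2}\log(1/\varepsilon)\le d^K.$$
For large $K_1$, the right-hand side of (4) is $O(1/d)$. ∎

### D. From Approximate to Exact Ambiguities

*Proof of Theorem 1(b).* Let $\mathcal F_0$ be the set of matrices $A$ such that $|Ax|=|Ay|$ for some $[x,y]=YV$ with $\|Y^*Y-I\|_F\le1/10$. Such $x$ and $y$ are right linearly independent. In the pure case, their normalized channel matrices have squared singular values at least $0.3/1.1>1/4$. So it suffices to bound $\mathbb P(A\notin\mathcal F_0)$.

Put $\eta=\sqrt\varepsilon$ and $m=4nd$. Let $\mathcal F_j$ consist of the matrices obtained from $\mathcal F_0$ by changing each of the first $j$ real coordinates by at most $\eta$. Since $\sqrt{1-\varepsilon^2}A_0\in\mathcal F_0$, the complement $\mathcal E$ of $\mathcal F_m$ has planted probability at most $\varepsilon$. By Cauchy–Schwarz,
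$$\mathbb P(\mathcal E)-\varepsilon\le\mathbb E[(1-\mathcal L)1_{\mathcal E}]\le\tfrac12\mathrm{Var}\,\mathcal L+\tfrac12\mathbb P(\mathcal E).$$
Thus $\mathbb P(\mathcal E)\le K\log^2d/d$ by Lemma 5.

Consider the intersection of $\mathcal F_{j-1}$ with a line parallel to the $j$-th axis. It is a projection of a set defined by $O(d^2)$ weak polynomial inequalities of degree at most four in $O(d^2)$ variables. By Milnor's bound [14], it has at most $e^{Kd^2\log d}$ components. Enlarging each component by $\eta$ and applying Fubini's theorem gives
$$\mathbb P(\mathcal F_j\setminus\mathcal F_{j-1})\le2\eta\,e^{Kd^2\log d}.$$
Since $\eta=e^{-d^3}$, the sum over $j\le m$ is $O(1/d)$. The proof is complete. ∎

## IV. Arbitrary Measurement Matrices

### A. Lower Bounds in Every Dimension

A designed matrix may do better than a random one, as it does in $\mathbb C^4$ [6]. The next theorem limits the gain.

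**Theorem 2.** *(a) If $A$ is injective on $\mathbb Q^d$, then $n\ge8d-8-2\alpha(d-1)$. In particular, the minimum is $8d-10$ when $d-1$ is a power of two.*

*(b) If $A$ is injective on $\mathbb Q_p^d$, then $n\ge6d-6\log_2(3d)-5$.*

*Proof.* (a) The map $x\mathbb Q\mapsto|Ax|^2/\|Ax\|^2$ sends the projective space $\mathbb{QP}^{d-1}$ injectively into an affine space of dimension $n-1$. Suppose that its derivative at $x$ annihilates $h$, where $x^*h=0$. Then $\Phi_A(vx^*+xv^*)=0$ for $v=h-tx$ and some real $t$. Injectivity and Lemma 1 force $h=0$, so the map is a smooth embedding.

By Mayer [15], $\mathbb{QP}^m$ has no smooth embedding in $\mathbb R^{8m-2\alpha(m)-2}$. This gives the bound. Theorem 1(a) gives the case of equality.

(b) Put $N=3d$. By injectivity and Lemma 1, the bilinear map
$$(u,v)\mapsto\big(\Phi_A(uv^*+vu^*),\ \Im(u^*v),\ 0\big)\in\mathbb R^{n+4}$$
is nonzero whenever $u,v\in\mathbb Q_p^d\cong\mathbb R^N$ are nonzero. In particular $n+3\ge N$. By Ginsburg [16], such a map yields an immersion of $\mathbb{RP}^{N-1}$ in $\mathbb R^{n+3}$.

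By Davis [17], $\mathbb{RP}^{2(k+\alpha(k)-1)}$ does not immerse in $\mathbb R^{4k-2\alpha(k)}$ for any $k\ge1$. Take $k=\lfloor(N+1)/2-\log_2N\rfloor$. If $k<1$, the claim is vacuous. Otherwise $\alpha(k)\le\log_2N$, so $2(k+\alpha(k)-1)\le N-1$. It follows that
$$n+3>4k-2\alpha(k)>2N-2-6\log_2N.\qquad∎$$

### B. The Exact Minimum for Pure Quaternion Signals

**Theorem 3.** *Suppose that $d$ is odd, that $d-1$ has no two adjacent ones in its binary expansion, and that $3d-1$ is not a power of two. Then the least number of rows of a matrix that is stable on $\mathbb Q_p^d$ is $6d-1$.*

Binary strings without adjacent ones are counted by the Fibonacci numbers. So Theorem 3 covers $\Theta(D^{\log_2\varphi})$ dimensions $d\le D$, where $\varphi$ is the golden ratio and $\log_2\varphi\approx0.69$.

*Proof.* Sufficiency is Theorem 1(a). For necessity, write $d=2e+1$ and $N=3d$. Suppose that $A$ is stable with $n=2N-2$, after adding zero rows if needed. We compute one Stiefel–Whitney number in two ways. Cohomology has coefficients in $\mathbb Z/2$, and the standard facts we use are in [18].

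*Step 1: the manifold.* Let $\mathcal M$ consist of the pairs $(E,[S])$, where $E\subset\mathbb Q_p^d\cong\mathbb R^N$ is a real two-dimensional subspace and $[S]$ is a line in $\mathrm{Sym}^2E$. This is a closed manifold of dimension $n$. Let $\ell$ be the line bundle dual to $[S]$, and let $\xi=w_1(\ell)$. Each indefinite $S$ has the form $u\cdot v:=u\otimes v+v\otimes u$ for a basis $u,v$ of $E$.

Identify $\mathbb R^N$ with the polynomials of degree less than $N$. Fix a polynomial $f$ of degree $n$ with $n$ distinct real roots. Multiplication of polynomials, taken modulo $\mathbb Rf$, defines a section of $\ell^{\oplus n}$.

This section does not vanish at a semidefinite $S$, because $f$ changes sign. Its zeros are therefore the unordered factorizations $f=uv$ into factors of degree $N-1$, up to scalars. They are transverse because $u$ and $v$ are coprime. Hence
$$\langle\xi^n,[\mathcal M]\rangle\equiv\frac12\binom{2N-2}{N-1}\pmod2.\tag{5}$$

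*Step 2: the section defined by $A$.* The linear map $u\cdot v\mapsto\Phi_A(uv^*+vu^*)$ defines a second section $\sigma$ of $\ell^{\oplus n}$. It does not vanish at a semidefinite $S$, since $Ax\ne0$ for pure $x\ne0$.

By injectivity and Lemma 1, the zeros of $\sigma$ are the tensors $u\cdot(up)$, where $p$ is a pure unit quaternion and both $u$ and $up$ are pure. The last condition says that each entry of $u$ lies in the plane $p^\perp\subset\mathbb Q_p$.

Thus $E=\mathrm{span}(u,up)$ is a complex line in $(p^\perp)^d$, for the complex structure given by right multiplication by $p$. An orthonormal basis $u,v$ of $E$ determines $\pm p=u^*v$. These planes therefore form a closed submanifold $\mathcal B$ of the Grassmannian. It fibers over $\mathbb{RP}^2$ with fiber $\mathbb{CP}^{d-1}$.

As $u$ ranges over $E$, the tensors $u\cdot(up)$ fill the traceless part $\mathrm{Sym}^2_0E$. So the zero set of $\sigma$ is the projective bundle
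$$\mathcal Z=\mathbb P(\mathrm{Sym}_0^2E)\to\mathcal B,\qquad\dim\mathcal Z=2d+1.$$

*Step 3: the normal derivative.* At $v=up$, the derivative of $uv^*+vu^*$ in a pure direction $(h,h')$ is
$$(h'-hp)u^*+u(h'-hp)^*.$$
Since $\mathbb Q_p+\mathbb Q_p\,p=\mathbb Q$, the image of this derivative is all of $\mathcal T_u$. In particular, $\mathcal T_u$ lies in the closure of $\mathcal D(\mathbb Q_p^d)$. By stability, $\Phi_A$ is injective on $\mathcal T_u$.

Now $\dim\mathcal T_u=4d-3$ equals the codimension of $\mathcal Z$. So the derivative of $\sigma$ is injective on the normal bundle of $\mathcal Z$. Its cokernel is $\ell\otimes\mathcal N$, where $\mathcal N=\mathbb R^n/\Phi_A(\mathcal T_u)$ has rank $2d+1$.

Add to $\sigma$ a small generic section of this cokernel, cut off near $\mathcal Z$. The zeros of the sum correspond to those of the generic section. Therefore
$$\langle\xi^n,[\mathcal M]\rangle=\langle w_{2d+1}(\ell\otimes\mathcal N),[\mathcal Z]\rangle=\sum_i\langle w_i(\mathcal N)\,\xi^{2d+1-i},[\mathcal Z]\rangle.\tag{6}$$

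*Step 4: evaluation on $\mathcal Z$.* The spaces $\mathcal T_u$ form the pullback of $T\mathbb{QP}^{d-1}\oplus\mathbb R$ under $E\mapsto u\mathbb Q$. Hence $w(\mathcal N)=(1+\zeta)^{-d}$, where $\zeta$ is the pullback of the generator of $H^4(\mathbb{QP}^{d-1})$.

An orientation of $E$ is a choice of sign for $p$. So $\theta=w_1(E)$ is the pullback of the generator of $H^1(\mathbb{RP}^2)$, and $\theta^3=0$. The splitting principle gives $w(\mathrm{Sym}^2_0E)=1+\theta$. The projective bundle relation on $\mathcal Z$ is thus $\xi^2=\theta\xi$, which implies
$$\xi^3=\theta^2\xi,\qquad\xi^4=0.$$

Since $2d+1=4e+3$, only the term $i=4e$ survives in (6). It equals
$$\binom{-d}{e}\langle\zeta^e\theta^2\xi,[\mathcal Z]\rangle=\binom{3e}{e}\langle\zeta^e\theta^2,[\mathcal B]\rangle=\binom{3e}{e}\langle\zeta^e,[\mathbb{CP}^{2e}]\rangle.$$
The fiber $\mathbb{CP}^{2e}$ maps to $\mathbb{QP}^{2e}$ by the standard inclusion. So $\zeta$ restricts to the square of the generator of $H^2(\mathbb{CP}^{2e})$, and the last pairing is one. Comparing with (5), we obtain
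$$\frac12\binom{6d-2}{3d-1}\equiv\binom{3e}{e}\pmod 2.$$

By Kummer's theorem, the left side is odd exactly when $3d-1$ is a power of two. The right side is odd exactly when $e$ has no two adjacent binary ones. This contradicts the hypotheses. ∎

**Remark 2.** On $\mathbb Q^d$, injectivity implies stability, because $\mathcal D(\mathbb Q^d)$ is closed. On $\mathbb Q_p^d$ this implication fails for $d\ge5$.

To see this, take $u=b\mathbf i$ with $b$ real, and choose $h$ so that $b$ and the four real components of $h$ are linearly independent. By Step 3, $H=hu^*+uh^*$ lies in the closure of $\mathcal D(\mathbb Q_p^d)$. It has rank two, but all pure vectors in its range lie in $u\mathbb Q$. So $\pm H\notin\mathcal D(\mathbb Q_p^d)$.

A real quadratic form that vanishes on the null cone of an indefinite form is a multiple of that form. Hence finitely many vectors with $a^*Ha=0$ give a matrix with $\ker\Phi_A=\mathbb RH$. This matrix is injective but not stable on $\mathbb Q_p^d$.

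## V. Color Images

Let $\mathbb Q_+^d$ be the cone of pure signals with nonnegative channels. This prior is used in [1] to remove the sign ambiguity. It also changes the measurement number.

**Theorem 4.** *For every $d\ge2$, the least number of rows of a matrix that is stable on $\mathbb Q_+^d$ is $4d-3$.*

*Proof.* For the lower bound, let $u$ be the gray image with all entries equal to $\mathbf i+\mathbf j+\mathbf k$. Put $q=\exp(\phi(\mathbf i-\mathbf j))$ with $\phi>0$ small. Then $uq$ is also pure, with strictly positive channels.

Since $\mathbb Q_p+\mathbb Q_p\bar q=\mathbb Q$, each $v\in\mathbb Q^d$ can be written as $h-h'\bar q$ with $h,h'$ pure. For small $t>0$, the signals $x=u+th$ and $y=uq+th'$ lie in $\mathbb Q_+^d$, and
$$t^{-1}(xx^*-yy^*)\to vu^*+uv^*\qquad(t\to0).$$
So $\Phi_A$ is injective on $\mathcal T_u$ whenever $A$ is stable. By Lemma 1, $n\ge4d-3$.

For the upper bound, put $b=\sum_jx_j$ and take the $4d-3$ measurements
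$$|b|^2,\qquad|b+px_j/4|^2\quad\big(2\le j\le d,\ p\in\{1,\mathbf i,\mathbf j,\mathbf k\}\big).$$
Set $\tau=|b|^2$ and $z=x\bar b$. Nonnegativity gives $\|x\|\le|b|$, so $(\tau,z)$ lies in the convex cone $\|z\|\le\tau$. We have
$$|b+px_j/4|^2-\tau=\tfrac12\Re(pz_j)+\frac{|z_j|^2}{16\tau}.\tag{7}$$

On this cone, $|z_j|^2/\tau$ changes by at most $2|\Delta z_j|+|\Delta\tau|$ between two points. The vector of the four values (7) therefore changes by at least $|\Delta z_j|/4-|\Delta\tau|/8$. Also $z_1=\tau-\sum_{j\ge2}z_j$. Thus $(\tau,z)$ is a Lipschitz function of the measurements. Finally, $xx^*=zz^*/\tau$ is Lipschitz on the cone. ∎

**Remark 3.** Applied to the $3d$ concatenated real entries, with $p=1$ only, the same construction gives stable recovery from $3d$ real measurements. For this task the quaternion model needs $d-3$ more measurements than the real one.

## VI. Concluding Remarks

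We have located the exact Gaussian thresholds for the two uniqueness guarantees of [1]. For pure signals the threshold is $6d-1$, the same as in the real concatenation model. No choice of matrix saves more than $O(\log d)$ measurements if all pure signals must be recovered. In the dimensions of Theorem 3, no stable matrix saves even one.

Three questions remain open. First, we do not know the exact minimum over all matrices outside the dimensions of Theorems 2(a) and 3. Second, we do not know whether Theorem 3 holds for matrices that are only injective. Third, the lower bounds of Sections IV and V require recovery of signals with dependent channels as well. Once these signals are excluded, our lower bound covers Gaussian matrices only, and a designed matrix might do better.

## Appendix: Proof of Lemma 3

We write $\iota$ for an auxiliary complex unit that commutes with the quaternions. Put $\Delta=\det(C^*C)=g+s-1$, and note that $\sqrt g\le1-s/2$.

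### A. An Integral Formula

Let $(z,z')$ be a Gaussian pair with cross-covariance $C=(c_{ij})$. For small real $b_i,b_i'$, Gaussian integration and a Schur complement give
$$\mathbb E\exp\Big(\tfrac12\sum_i(b_i|z_i|^2+b_i'|z_i'|^2)\Big)=\Psi^{-2},$$
where, with $D_i=b_i/(1-b_i)$ and $D_i'=b_i'/(1-b_i')$,
$$\Psi=\prod_i(1-b_i)(1-b_i')\cdot\Big(1-\sum_{i,j}|c_{ij}|^2D_iD_j'+\Delta D_1D_2D_1'D_2'\Big).$$
The function $\Psi$ is a polynomial. The joint covariance has norm at most two, so the identity extends to complex parameters with real part $1/4$.

Take $b_1=(1-3\iota\lambda t)/4$ and $b_2=(1+3\iota t/\lambda)/4$. Define $b_1',b_2'$ in the same way from $(\lambda',t')$, and put $Q=(4/3)^4\Psi$. Fourier inversion of the two Dirac functions gives
$$R_{\lambda,\lambda'}(C)=\frac1{Z_\lambda Z_{\lambda'}}\iint\frac{dt\,dt'}{Q(t,t')^2},\tag{8}$$
where
$$Z_\lambda=\int\frac{dt}{(1+\iota\lambda t)^2(1-\iota t/\lambda)^2}=\frac\pi2+O(\omega).$$
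The next subsection shows that (8) converges absolutely.

### B. Proof of (c)

We may take $W,W'\in\mathbb Q^{4\times2}$. Put
$$S=\big(I-(WW^*+W'W'^*)/4\big)^{-1/2},$$
so that $I\preceq S\preceq\sqrt2I$. Let $\nu_1,\dots,\nu_4$ be the eigenvalues of $M=\frac34S(tH+t'H')S$, and let $e_2=\sum_{i<j}\nu_i\nu_j$. Evaluating the same Gaussian integral in $\mathbb Q^4$ gives $\Psi=\det(S^{-2})\prod_j(1+\iota\nu_j)$. Hence
$$|Q|^2\ge c\prod_j(1+\nu_j^2)\ge c\,(1+\|M\|_F^2+e_2^2).$$

Write $H'=\kappa H+\vartheta H_1$, where $H_1\perp H$ has unit norm. Use $(t+\kappa t',\vartheta t')$ as the new variables $(t,t')$, which produces a factor $1/\vartheta$.

In the new variables, $\|M\|_F\ge c|t'|$. Also, $e_2$ is a quadratic polynomial in $t$ whose leading coefficient has absolute value at least $9/16$. So the set $\{t:|e_2|\le y\}$ has length at most $K\sqrt y$, and
$$\int\frac{dt}{1+t'^2+e_2^2}\le K(1+t'^2)^{-3/4}.$$
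This is integrable in $t'$, which proves (c).

### C. Reduction to Positive Semidefinite Matrices

Let $h_k,h_k'$ be the normalized Hermite coefficient tensors of $\mu_\lambda,\mu_{\lambda'}$. View $C$ as a real $8\times8$ matrix. Mehler's formula [19, Ch. 4] gives
$$R_{\lambda,\lambda'}(C)=\sum_{k\ge0}\langle h_k,C^{\otimes k}h_k'\rangle.$$
The series converges absolutely, because $R_{\lambda,\lambda}(tI)<\infty$ for $0\le t<1$, and likewise for $\lambda'$. By polar decomposition and Cauchy–Schwarz,
$$R_{\lambda,\lambda'}(C)^2\le R_{\lambda,\lambda}\big((CC^*)^{1/2}\big)\,R_{\lambda',\lambda'}\big((C^*C)^{1/2}\big).$$
Both square roots have the same $s$ and $g$ as $C$. So it suffices to prove (a) and (b) for $\lambda=\lambda'$ and $C=P\succeq0$. By continuity we may assume that $P\succ0$.

In this case every term of the series is nonnegative, and the odd terms vanish. The term $k=2$ is $O(\omega)$, because $\mu_1$ has Gaussian covariance. Therefore
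$$R(P)\le1-s^2+s^2R(P/\sqrt s)+K\omega\qquad(s\le1).\tag{9}$$

### D. Proof of (a) and (b)

For $\lambda=1$, expanding $Q$ gives
$$\Re Q=c_0+c_1(t^2+t'^2)+2c_2tt'+g\,t^2t'^2,\tag{10}$$
where
$$c_0=\frac{80-8s+g}{81},\qquad c_1=\frac{8+4s+g}9,\qquad c_2=\frac89\big(p_{11}^2+p_{22}^2-2|p_{12}|^2\big)\in\Big[0,\frac{8s}9\Big].$$

For general $\lambda$, $Q$ is a real symmetric polynomial in $(\iota t,\iota t')$ of bidegree $(2,2)$. So (10) keeps its form, and its last coefficient is still $g$. The other coefficients are smooth in $(\lambda,P)$.

At $P=I$, the polynomial $Q$ depends only on $t+t'$, so $c_1=c_2$ there for every $\lambda$. Hence $c_1-c_2$ differs from its value at $\lambda=1$ by $O(\omega\|I-P\|)=O(\omega(2-s))$. That value is at least $4(2-s)/9$. It follows that $c_0$, $c_1-c_2$ and $c_1+c_2$ each change by a factor $1+O(\omega)$.

Now use $|Q|\ge\Re Q$ in (8) and drop the last term of (10). The resulting integral equals $\pi/\big(c_0\sqrt{c_1^2-c_2^2}\big)$. At $\lambda=1$ we have
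$$c_0\ge\frac{80-8s}{81},\qquad c_1^2-c_2^2\ge\frac{(8+12s)(8-4s+g)}{81}.$$
Since $(4/\pi)^2\,81^3/256<3366$, we obtain
$$R(P)^2\le\frac{3366\,(1+K\omega)}{(10-s)^2(2+3s)(8-4s+g)}.\tag{11}$$

We show that $R^2\sqrt g\le(1+K\omega)(1-s/100)$, which implies (a). Factors $1+K\omega$ are omitted below.

*Case $1\le s\le2$.* The ratio $\sqrt g/(8-4s+g)$ increases with $g$ in the range $\sqrt g\le1-s/2$. So (11) gives
$$R^2\sqrt g\le\frac{3366}{(10-s)^2(2+3s)(9-s/2)}.$$
The denominator is log-concave, with endpoint values $3442.5$ and $4096$. Hence $R^2\sqrt g<0.98\le1-s/100$.

*Case $s\le1$.* Let $g_1=\det(I-P^2/s)\in[0,1/4]$, so that $g=1-s+s^2g_1$. By (11),
$$R(P/\sqrt s)^2\le\frac{8.32}{4+g_1}.$$
Together with (9), this proves (b). By convexity of the square, it also gives
$$R^2\sqrt g\le F(g_1):=\Big(1-s^2+\frac{8.32\,s^2}{4+g_1}\Big)\sqrt{1-s+s^2g_1}.$$

If $s\le1/2$, then
$$F\le(1+1.08s^2)(1-s/2)=1-s\big(0.54(1-s)^2-0.04\big)\le1-0.09s.$$

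If $s\ge1/2$, then $g\le9/16$ and $(\log F)'\ge s^2\big(1/(2g)-0.52\big)>0$. Therefore
$$F\le F(1/4)\le(1+0.96s^2)(1-s/2)=1-s\big(0.02+0.48(1-s)^2\big)\le1-0.02s.$$
This completes the proof. ∎
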